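# A SHORT DERIVATION OF THE DIFFERENTIAL OF THE PROBABILITY OF MISCLASSIFICATION FOR ONE LINEAR FEATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Observations from two equally likely, nonsingular multivariate normal populations are reduced to one dimension by a nonzero $1\times n$ vector $B$. Guseman and Walker expressed the Gateaux differential of the resulting probability of misclassification through the points where the two transformed densities cross. This note gives a short proof of their theorem in which no integral is differentiated. The probability is written in terms of the maximum and minimum of one function on a circle, and these extrema are differentiated by a two-sided inequality.

The original statement needs two corrections, and it is the corrected statement that is proved. When the transformed densities differ, the formula holds with a missing factor $\frac12$ restored. When they coincide, the differential need not exist, and the same proof determines exactly when it does.

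## 1. Introduction

Let $\Pi_1$ and $\Pi_2$ be normal populations in $E^n$ with equal a priori probabilities, means $\mu_1,\mu_2$, and positive definite covariance matrices $\Sigma_1,\Sigma_2$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. For a nonzero $1\times n$ vector $B$, put

$$\sigma_i=(B\Sigma_iB^T)^{1/2},\qquad z_i=\frac{y-B\mu_i}{\sigma_i},\qquad i=1,2.$$

If $x$ comes from $\Pi_i$, then $y=Bx$ has density $p_i(y,B)=\varphi(z_i)/\sigma_i$ and distribution function $P_i(y,B)=\Phi(z_i)$. The maximum likelihood rule misclassifies $y$ with probability

$$g(B)=\frac12\int_{R_1(B)}p_2(y,B)\,dy+\frac12\int_{R_2(B)}p_1(y,B)\,dy,$$

where $R_1(B)=\{y:p_1(y,B)\ge p_2(y,B)\}$ and $R_2(B)$ is its complement in $E^1$.

Guseman and Walker [3, Theorems 1 and 2] gave two formulas for the differential of $g$, one with integrals and one without. Their proof follows the moving endpoints of $R_1(B)$. It uses the Implicit Function Theorem, a separate estimate for an endpoint that escapes to infinity, and an integration by parts. Peters [7, 8] and Guseman, Peters and Walker [4] went on to treat several populations and $k\times n$ matrices. In particular, [8] gives a necessary and sufficient condition for differentiability, so no priority is claimed here for the corrections to [3].

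The contribution of this note is the proof, which combines familiar ingredients. Expressions for $g$ through values of $\Phi$ at the crossing points appear in [3, Section 3], [6] and [9], and Theorem 1 below puts them into a single variational form. The quantity in that theorem is Kuiper's distance between distributions on a circle [5]. The inequality used to differentiate a maximum is the standard one behind Danskin's theorem [2]; see [1] for directional derivatives of Kuiper's functional. None of these results is assumed in the proofs.

For a function $f$ of $B$ and a $1\times n$ vector $C$, the Gateaux differential is the two-sided limit

$$\delta f(B;C)=\lim_{s\to0}\frac{f(B+sC)-f(B)}{s},$$

with any other variable held fixed. Following [3], we set

$$F(y,B)=\log\frac{p_1(y,B)}{p_2(y,B)},\qquad S(B)=\{y\in E^1:F(y,B)=0\}.$$

Thus $F$ is a polynomial in $y$ of degree at most two.

Finally, join the two ends of the line to form the circle $T=E^1\cup\{\infty\}$, oriented by increasing $y$. The function

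$$H(y,B)=P_1(y,B)-P_2(y,B),\qquad H(\infty,B)=0,$$

is continuous on $T$. For a continuous function $f$ on $T$, write $\operatorname{osc}f=\max f-\min f$.

## 2. Differentiating the Error Probability

We first express $g$ through the extrema of $H$.

**Theorem 1.** *For every nonzero $B$,*

$$g(B)=\tfrac12-\tfrac12\operatorname{osc}H(\cdot,B).\tag{1}$$

*If $p_1(\cdot,B)\not\equiv p_2(\cdot,B)$, then $H(\cdot,B)$ has exactly one minimum point $a$ and exactly one maximum point $b$ on $T$, and $R_1(B)$ consists of the real points of the closed arc from $a$ to $b$.*

*Proof.* If $p_1\equiv p_2$, both sides of (1) equal $\frac12$. Otherwise $F$ takes both signs, because $p_1-p_2$ is continuous and has integral zero. So $F$ has degree one or has two simple real zeros. Its zeros, together with $\infty$ if the degree is one, cut $T$ into two open arcs. Name the cut points so that $F>0$ at the real points between $a$ and $b$, and $F<0$ at the real points between $b$ and $a$.

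Since $\partial H/\partial y=p_1-p_2$ has the sign of $F$, the continuous function $H$ increases strictly from $a$ to $b$ and decreases strictly from $b$ to $a$. Hence $a$ and $b$ are its only minimum and maximum points, and

$$2g(B)=1-\int_{R_1(B)}(p_1-p_2)\,dy=1-\bigl(H(b,B)-H(a,B)\bigr).\qquad\blacksquare$$

By (1), it is enough to know how $H$ varies with $B$. Fix $B\ne0$ and $C$, and define

$$v_i(y)=C\mu_i+\frac{C\Sigma_iB^T}{B\Sigma_iB^T}(y-B\mu_i),\qquad D(y)=p_2(y,B)v_2(y)-p_1(y,B)v_1(y),\qquad D(\infty)=0.$$

**Lemma.** *The function $D$ is continuous on $T$, and as $s\to0$,*

$$H(y,B+sC)=H(y,B)+sD(y)+o(s)\quad\text{uniformly for }y\in T.$$

*Proof.* Since $\delta\sigma_i=C\Sigma_iB^T/\sigma_i$, the chain rule gives

$$\delta P_i=-\varphi(z_i)\left(\frac{C\mu_i}{\sigma_i}+\frac{C\Sigma_iB^T}{\sigma_i^2}\,z_i\right)=-p_iv_i,\tag{2}$$

so that $\delta H=D$. Choose $s_0>0$ with $B+sC\neq0$ for $|s|\le s_0$, and apply (2) at $B+sC$. For these $s$ the two coefficients in parentheses are bounded, and $|z_i|\to\infty$ uniformly in $s$ as $|y|\to\infty$. Both $\varphi(z)$ and $z\varphi(z)$ vanish at infinity. Therefore $\frac{\partial}{\partial s}H(y,B+sC)$ is continuous, hence uniformly continuous, on the compact set $T\times[-s_0,s_0]$. The mean value theorem gives the expansion. $\blacksquare$

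We can now prove Theorems 1 and 2 of [3] together, in corrected form. As in [3], the symbol $f|_{S(B)}$ means $f(y_0)$ if $S(B)=\{y_0\}$, and $f(y_+)-f(y_-)$ if $S(B)$ consists of two points $y_-<y_+$.

**Theorem 2.** *Let $B$ and $C$ be $1\times n$ vectors with $B\ne0$.*

*(i) If $p_1(\cdot,B)\not\equiv p_2(\cdot,B)$, then $\delta g(B;C)$ exists, and*

$$\delta g(B;C)=\frac{\varepsilon}{2}\,p_1(y,B)\left[C(\mu_2-\mu_1)+\frac{C\Sigma_2B^T}{B\Sigma_2B^T}(y-B\mu_2)-\frac{C\Sigma_1B^T}{B\Sigma_1B^T}(y-B\mu_1)\right]\Bigg|_{S(B)},\tag{3}$$

*where $\varepsilon=\lim_{y\to+\infty}\operatorname{sign}F(y,B)$. Moreover,*

$$\delta g(B;C)=\frac12\int_{R_1(B)}\delta p_2(y,B;C)\,dy+\frac12\int_{R_2(B)}\delta p_1(y,B;C)\,dy.\tag{4}$$

*(ii) If $p_1(\cdot,B)\equiv p_2(\cdot,B)$, then $\delta g(B;C)$ exists if and only if*

$$C(\mu_2-\mu_1)=0\quad\text{and}\quad C(\Sigma_2-\Sigma_1)B^T=0,\tag{5}$$

*and in that case it is zero.*

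*Proof.* Write $H$ for $H(\cdot,B)$. Theorem 1 and the Lemma give

$$g(B+sC)=\tfrac12-\tfrac12\operatorname{osc}(H+sD)+o(s).\tag{6}$$

(i) Take $a$ and $b$ from Theorem 1, and let $b_s$ be a maximum point of $H+sD$ on $T$. For $s$ of either sign,

$$H(b)+sD(b)\;\le\;H(b_s)+sD(b_s)\;\le\;H(b)+sD(b_s).\tag{7}$$

Since $D$ is bounded, $H(b_s)\to H(b)$ as $s\to0$. Since $T$ is compact and $b$ is the only maximum point of $H$, it follows that $b_s\to b$. Thus (7) yields

$$\max(H+sD)=H(b)+sD(b)+o(s).$$

Applied to $-H$ and $-D$, the same argument yields $\min(H+sD)=H(a)+sD(a)+o(s)$. By (6), the differential exists and

$$\delta g(B;C)=\tfrac12\bigl(D(a)-D(b)\bigr).\tag{8}$$

This is formula (3). Indeed, $D=p_1(v_2-v_1)$ on $S(B)$ and $D(\infty)=0$, while the largest point of $S(B)$ is $a$ if $\varepsilon=1$ and is $b$ if $\varepsilon=-1$.

For (4), put $u_i=\delta P_i$. By (2), $u_i$ vanishes at both ends of the line. By equality of mixed partial derivatives, $u_i'=\delta p_i$. So the right side of (4) is

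$$\tfrac12\bigl(u_2(b)-u_2(a)\bigr)+\tfrac12\bigl(u_1(a)-u_1(b)\bigr),$$

which agrees with (8) because $D=u_1-u_2$.

(ii) Here $H\equiv0$, and (6) becomes

$$g(B+sC)=g(B)-\tfrac12|s|\operatorname{osc}D+o(s).$$

The differential therefore exists exactly when $\operatorname{osc}D=0$, and it is then zero. Since $D(\infty)=0$ and $D=p_1(v_2-v_1)$, this happens exactly when $v_1\equiv v_2$. As $B\mu_1=B\mu_2$ and $\sigma_1=\sigma_2$, that is condition (5). $\blacksquare$

## 3. An Example

Theorem 2 differs from the statements printed in [3] in two ways. There the differential is asserted to exist for every $C$ even when the transformed densities coincide. Also, the factor $\frac12$ appears in the formula corresponding to (4) but not in the one corresponding to (3). One example shows that both changes are necessary.

Take $n=2$, $\Sigma_1=\Sigma_2=I$, $\mu_1=0$, $\mu_2=(0,1)^T$, $B=(1,t)$ and $C=(0,1)$. The transformed populations have means $0$ and $t$ and common variance $1+t^2$, so

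$$g(B)=\Phi(-w),\qquad w=\frac{|t|}{2\sqrt{1+t^2}}.$$

At $t=0$ the transformed densities coincide. The right and left derivatives in $t$ are $-\frac12\varphi(0)$ and $\frac12\varphi(0)$, so $\delta g(B;C)$ does not exist.

For $t>0$, direct differentiation gives

$$\delta g(B;C)=-\tfrac12\,\varphi(w)(1+t^2)^{-3/2}.$$

In (3) we have $S(B)=\{t/2\}$, $\varepsilon=-1$ and $p_1(t/2,B)=\varphi(w)(1+t^2)^{-1/2}$, and the bracket equals $(1+t^2)^{-1}$. The two computations agree only with the factor $\frac12$.

Neither change affects the necessary condition for a minimum used in [3]. If the populations are distinct, some $B$ gives distinct transformed densities, and then $g(B)<\frac12$ by (1). Every global minimizer therefore falls under part (i), and a constant factor does not alter the zeros of the differential.

## 4. Concluding Remarks

The shortest earlier route to (3) known to me starts from $g=\frac12\int\min(p_1,p_2)\,dy$. As I recall, this is in substance the method of [4, 7, 8], although I have not rechecked their full texts. Even for two populations and one feature, that route must compute $\delta p_i$, find an integrable majorant for the difference quotients, differentiate the minimum away from the ties, and apply dominated convergence. This produces (4), whose integrals must then be evaluated to reach (3).

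The proof above reaches (3) directly, using the chain rule, the mean value theorem, compactness of the circle, and inequality (7). It needs no majorant, no convergence theorem for integrals, no formula for $\delta p_i$, and no integration by parts. The integral formula is only a by-product. The case of equal transformed variances, which is the most laborious one in [3], needs no separate estimate, since it just places $a$ or $b$ at the point $\infty$ of $T$.

The argument is fitted to the setting of [3]: two equally likely normal populations and a single linear feature. It does not replace the more general treatments in [4, 7, 8].
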